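\documentclass[oribibl,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{{\cal C}}
\newcommand{\U}{{\cal U}}
\newcommand{\RQ}{\mbox{\rm RQSAT}}
\newcommand{\QSAT}{\mbox{\rm QSAT}}
\newcommand{\dom}{\mathop{\rm dom}}

\begin{document}
\sloppy

\title{Dichotomy Theorems for Alternation-Bounded Formulas with Restricted Quantifiers: Hardness Can Start at Any Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hemaspaandra showed that, for every finite set of Boolean constraints, evaluating formulas with $k\geq 2$ quantifier blocks is in P or $\Sigma_k^p$-complete, and that the dividing line is the same for all such $k$. In her formulas, only the innermost block has to satisfy constraints.

We let every block be restricted by constraints of its own, and we allow any finite domain. To each finite set of constraints we attach a computable number $\ell\in\{0,1,\ldots,\infty\}$, its {\em delay}. We prove that, when constants and equations are permitted, the problem with $k$ blocks is in P for $k\leq\ell$ and is $\Sigma_{k-\ell}^p$-complete for $k>\ell$. On the Boolean domain the delay is $0$, $1$, $2$, or $\infty$, and for $k\geq 2$ the constants can be dropped.

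On larger domains there is no common dividing line. For every finite $\ell$ we construct a set of constraints of delay exactly $\ell$ on at most $14\ell+16$ elements. This is optimal up to a constant factor, since we also prove that a finite delay on $d$ elements is at most $\max(2,2d-4)$.

\noindent{\bf Keywords:} quantified constraints, restricted quantifiers, dichotomy, polynomial hierarchy, polymorphisms
\end{abstract}

\section{Introduction}

Schaefer's theorem~\cite{sch} sorts the satisfiability problems given by finite sets of Boolean constraints into those in P and those that are NP-complete. Hemaspaandra~\cite{hem} carried this up the polynomial hierarchy. For $k\geq 2$ quantifier blocks, her problem $\QSAT_k(\C)$ is in P if $\C$ is Horn, anti-Horn, affine, or bijunctive, and it is $\Sigma_k^p$-complete otherwise. Her theorem has three notable features. Every problem is easy or complete for a level of the hierarchy. That level is the number of blocks. And one criterion serves for all $k\geq 2$. We ask how far these features persist.

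An instance of $\QSAT_k(\C)$ can be written as $\exists X_1\neg\exists X_2\cdots\neg\exists X_k\,S$, where $S$ is a conjunction of constraints. It describes a game in which two players choose the blocks in turn and only the last move is subject to rules. If every move has rules, we obtain
\begin{equation}\label{e:expr}
\exists X_1\bigl(S_1\wedge\neg\exists X_2\bigl(S_2\wedge\cdots\wedge\neg\exists X_k\,S_k\bigr)\bigr),
\end{equation}
that is, $\exists X_1(S_1\wedge\forall X_2(S_2\rightarrow\exists X_3(\cdots)))$. Benedetti, Lallouet, and Vautard~\cite{blv} proposed such {\em restricted quantifiers} for modeling games with constraints. They add real power. For example,
\[
\forall y\,\bigl[(x_1\vee y)\wedge(x_2\vee y)\wedge(x_3\vee y)\rightarrow y\bigr]
\]
uses only bijunctive constraints, but it expresses $\overline{x_1}\vee\overline{x_2}\vee\overline{x_3}$.

The first two levels of this problem are understood on all finite domains. Level one is constraint satisfaction, classified by Bulatov~\cite{bul} and Zhuk~\cite{zhu}. Level two is the complement of the containment problem for primitive positive formulas. Bova, Chen, and Valeriote~\cite{bcv2} proved a trichotomy for it under two conjectures, which were later established in~\cite{bar,bul,zhu}. We know of no published classification for three or more restricted blocks. Haase, Mansutti, and Pouly~\cite{hmp} give sufficient conditions for the tractability of sentences with a fixed number of negations. Chen~\cite{che} studies a different model, in which the set of constraints limits only the use of the existential variables. For ordinary quantifiers and unbounded alternation, larger domains are known to produce classes such as DP and $\Theta_2^p$~\cite{zm}; see also~\cite{zhu2}.

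We classify~(\ref{e:expr}) for every fixed $k$ and every finite set $\C$ of constraints on a finite domain, with constants and equations permitted. One number, the {\em delay} $\ell$ of $\C$, determines all levels. The first $\ell$ levels are in P, and level $\ell+r$ is $\Sigma_r^p$-complete for each $r\geq 1$ (Theorem~\ref{t:main}). For Boolean constraints and $k\geq 2$, the same holds without constants (Theorem~\ref{t:bool}). Hemaspaandra's tractable cases then split into three groups, with delays $1$, $2$, and $\infty$. The last group consists of the affine sets.

So the first of the three features survives, on every finite domain. The other two fail, and we determine by how much. Every delay occurs (Theorem~\ref{t:examples}). Thus, unless $\rm P=NP$, tractability at level $k$ does not imply tractability at level $k+1$ for any $k$. Moreover, the largest finite delay on at most $d$ elements is $\Theta(d)$ (Theorems~\ref{t:short} and~\ref{t:examples}).

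Section~\ref{s:prel} contains the definitions and the known results that we use. Section~\ref{s:main} proves the classification. Section~\ref{s:length} bounds the delay and constructs the examples.

\section{Preliminaries}\label{s:prel}

\subsection{Constraints}

Let $A$ be a finite domain with $d\geq 2$ elements. A {\em constraint} is a relation on $A$. A {\em constraint application} of $\C$ is a member of $\C$, or the equality relation, applied to variables. In an application {\em with constants}, elements of $A$ may also be used as arguments. We identify a set of applications with its conjunction. Reductions are polynomial-time many-one reductions.

A {\em pp-formula} is an existentially quantified conjunction of applications. In this paper, a {\em co-clone} is a set of relations that is closed under pp-definitions with constants. In particular, it contains equality and all singletons. We write $\langle\C\rangle$ for the co-clone generated by $\C$.

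A {\em polymorphism} of a set of relations is an operation on $A$ that, applied coordinatewise, preserves each of them. The polymorphisms of a co-clone are idempotent, i.e., $f(x,\ldots,x)=x$.

\begin{definition}
An idempotent operation $f$ is
\begin{itemize}
\item {\em Mal'tsev} if $f(x,y,y)=f(y,y,x)=x$;
\item a {\em weak near-unanimity} (WNU) operation if its arity is at least two and $f(y,x,\ldots,x)=f(x,y,x,\ldots,x)=\cdots=f(x,\ldots,x,y)$;
\item a {\em near-unanimity} operation if its arity is at least three and all these values are $x$ (a ternary one is a {\em majority} operation);
\item an {\em edge} operation if its arity is at least three, $f(y,y,x,x,\ldots,x)=f(y,x,y,x,\ldots,x)=x$, and $f(x,\ldots,x,y,x,\ldots,x)=x$ whenever $y$ is in position four or later.
\end{itemize}
We call a co-clone {\em Mal'tsev} if it has a Mal'tsev polymorphism.
\end{definition}

Let $\rho(X,Y)$ be a relation whose variables are split into two tuples. Its {\em sections} are the sets $\rho_x=\{y\mid\rho(x,y)\}$. It is {\em rectangular} if, for every such split, any two sections are equal or disjoint. A co-clone $\Delta$ {\em encodes the Boolean relations} if there are a relation $D\in\Delta$ and a map from $D$ onto $\{0,1\}$ under which the preimage of every Boolean relation is in $\Delta$.

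\begin{theorem}\label{t:known}
Let $\Delta$ be a co-clone.
\begin{enumerate}
\item A relation is in $\Delta$ iff all polymorphisms of $\Delta$ preserve it. The analogous statement holds for pp-definitions without constants~{\rm\cite{gei}}.
\item $\Delta$ is Mal'tsev iff all its relations are rectangular (see~{\rm\cite{dr}}).
\item If $\Delta$ has a WNU polymorphism, then satisfiability over any finite subset of $\Delta$ is in {\rm P}~{\rm\cite{bul,zhu}}. Otherwise, $\Delta$ encodes the Boolean relations~{\rm\cite{bjk,mm}}.
\item If $\Delta$ has a Mal'tsev or near-unanimity polymorphism, it has an edge polymorphism. If it has an edge polymorphism, it has a WNU polymorphism~{\rm\cite{ber,mm}}.
\item If $\Delta$ has an edge polymorphism, then it is decidable in polynomial time whether one pp-formula over a fixed finite subset of $\Delta$ implies another~{\rm\cite{idz},~\cite[Theorem~7]{bcv1}}.
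\item If $\Delta$ is finitely generated, then it has an edge polymorphism iff the algebra of its polymorphisms generates a congruence modular variety~{\rm\cite{bar,ber}}.
\end{enumerate}
\end{theorem}

A {\em partial equivalence} $\alpha$ is an equivalence relation on a subset $\dom\alpha$ of $A$. We write $a/\alpha$ for the class of $a$.

\subsection{Restricted quantifiers}

\begin{definition}
$\RQ_{k,c}(\C)$ is the problem of deciding whether a sentence of the form~(\ref{e:expr}) is true. Here $X_1,\ldots,X_k$ are disjoint, possibly empty blocks of variables, and $S_i$ is a set of applications of $\C$ with constants, on variables from $X_1,\ldots,X_i$. $\RQ_k(\C)$ is the same problem without constants.
\end{definition}

We reduce from the problem of evaluating Boolean sentences
\begin{equation}\label{e:qbf}
\exists B_1\neg\exists B_2\cdots\neg\exists B_r\,\Phi ,
\end{equation}
with $\Phi$ in 3CNF. It is $\Sigma_r^p$-complete for every $r\geq 1$~\cite{wra}.

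We view~(\ref{e:expr}) as a {\em $k$-move game}. Move $i$ assigns values to $X_i$. The first player owns the odd moves and the second player owns the even moves. The {\em failure time} of a play is the least $i$ such that $S_i$ is false. The owner of that move loses. If there is no failure, the owner of move $k$ wins. The sentence is true iff the first player has a winning strategy. We also allow games with free variables, called {\em parameters}, whose values are fixed before play begins.

It will be important to know when a game is decided.

\begin{definition}
A player is {\em $t$-safe} at a position if he has a strategy from that position which guarantees that the failure time is not one of his own moves $i\leq t$. A position is $t$-safe if both players are $t$-safe there. The {\em value} of a game is the least $t$ such that the initial position is not $t$-safe, or $\infty$ if there is no such $t$.
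\end{definition}

The {\em parallel composition} of games is obtained by making their bound variables disjoint and taking unions of the $X_i$ and of the $S_i$, move by move. An {\em empty} move has no variables and no constraints.

\begin{lemma}\label{l:value}
Fix values for the parameters.
\begin{enumerate}
\item If the value $v$ is finite, the owner of move $v$ loses the game. If $v=\infty$, the owner of the last move wins.
\item Appending empty moves does not change the value. Prefixing $s$ empty moves (a {\em shift} by $s$) adds $s$ to it. Keeping only the first $t$ moves preserves a value $v\leq t$ and turns a larger value into $\infty$.
\item The value of a parallel composition is the minimum of the values.
\item Suppose that all moves before move $i$ are empty, and that some parameters $Y$ are added to $X_i$. Consider the old values, over all assignments to $Y$. If one of them is a move of the player who does not own move $i$, the new value is the least such value. Otherwise it is the largest of the old values.
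\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be finite. Both players are $(v-1)$-safe, so the player $W$ who does not own move $v$ is $v$-safe. Hence his opponent is not. By determinacy, $W$ can force the failure time to be a move $i\leq v$ of his opponent. Thus $W$ wins and is $t$-safe for all $t$, while his opponent is $t$-safe exactly for $t<v$. If $v=\infty$, the last mover wins by following a safe strategy. This proves part~1. Part~2 is immediate.

For part~3, let $v$ be the minimum. For $t<v$, each player can combine his $t$-safe strategies. If $v$ is finite, $W$ forces a failure of his opponent by time $v$ in one component, and he plays $v$-safely in the others. So the composition is not $v$-safe.

For part~4, the owner of move $i$ is $t$-safe iff he is $t$-safe for some assignment to $Y$, and his opponent is $t$-safe iff he is $t$-safe for all of them. Now use the description of safety in the first paragraph.\qed
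\end{proof}

\subsection{The delay of a set of constraints}

We use the abbreviation
\[
(\forall Y:\varphi)\,\psi\quad\equiv\quad\exists Y\varphi\ \wedge\ \forall Y(\varphi\rightarrow\psi).
\]
For a co-clone $\Delta$, let $\Delta'$ be the co-clone generated by all relations $(\forall Y:\varphi)\psi$ with $\varphi,\psi\in\Delta$. Taking $Y$ empty shows that $\Delta\subseteq\Delta'$.

This construct comes from model theory. It is the characteristic rule for forming Palyutin's $h$-formulas~\cite{pal}. Rectangularity of all $h$-formulas is his criterion for the stability of reduced products; see~\cite[Theorem~2.10]{dfv}. What matters to us is the stage at which rectangularity is first lost, and what remains at that stage.

\begin{definition}
Let $\C$ be a finite set of constraints. Put $\C_0=\langle\C\rangle$ and $\C_{j+1}=\C_j'$. If every $\C_j$ is Mal'tsev, the {\em delay} of $\C$ is $\infty$. Otherwise, let $j$ be least such that $\C_j$ is not Mal'tsev. The delay of $\C$ is then
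\begin{itemize}
\item $2j$, if $\C_j$ has no WNU polymorphism;
\item $2j+1$, if $\C_j$ has a WNU polymorphism but no edge polymorphism;
\item $2j+2$, if $\C_j$ has an edge polymorphism.
\end{itemize}
\end{definition}

\section{Delayed Dichotomy in the Polynomial Hierarchy}\label{s:main}

\begin{theorem}\label{t:main}
Let $\C$ be a finite set of constraints on a finite domain, let $\ell$ be its delay, and let $k\geq 1$. If $k\leq\ell$, then $\RQ_{k,c}(\C)$ is in {\rm P}; otherwise, $\RQ_{k,c}(\C)$ is $\Sigma^p_{k-\ell}$-complete.
\end{theorem}

The idea is that one step from $\C_j$ to $\C_{j+1}$ is worth exactly two moves. The upper bounds show that two moves cannot do more, and the lower bounds show that two moves suffice.

\subsection{Upper bounds}

Over a Mal'tsev co-clone, a restricted quantifier can be replaced by unary constraints. The proof compares two relations prefix by prefix, as in the algorithms of~\cite{bd,dr}.

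Call a triple $(\alpha,\beta,\delta)$ of partial equivalences {\em admissible} if $\beta\subseteq\alpha\cap\delta$ and $\dom\beta=\dom\delta$. For such a triple, let
\[
V(\alpha,\beta,\delta)=\{a\in\dom\delta\mid b/\alpha=b/\beta\mbox{ for all }b\in a/\delta\}.
\]
This set is a union of $\delta$-classes. If $\alpha,\beta,\delta\in\Delta$, it belongs to $\Delta'$, because it is defined by $(\forall b,c:\delta(a,b)\wedge\alpha(b,c))\,\beta(b,c)$.

The {\em link} of a rectangular relation $\rho(Z,y)$, where $y$ is a single variable, is the relation $\exists Z(\rho(Z,y)\wedge\rho(Z,y'))$. It is a partial equivalence whose classes are the nonempty sections $\rho_z$.

\begin{lemma}\label{l:elim}
Let $\Delta$ be Mal'tsev, and let $\psi(X,Y)\subseteq\varphi(X,Y)$ be relations in $\Delta$, with $Y=(y_1,\ldots,y_m)$. Let $\alpha_i$ and $\beta_i$ be the links, in $y_i$, of the projections of $\varphi$ and $\psi$ to $(X,y_1,\ldots,y_i)$. Let $\delta_i$ be the link of the projection of $\psi$ to $(X,y_i)$. Put $V_i=V(\alpha_i,\beta_i,\delta_i)$. Then, for every $(x,a)\in\psi$,
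\[
\varphi_x=\psi_x\quad\mbox{iff}\quad a_i\in V_i\mbox{ for all }i.
\]
Consequently, $\Delta'$ is generated by $\Delta$ and the sets $V(\alpha,\beta,\delta)$ for admissible triples from $\Delta$.
\end{lemma}

\begin{proof}
The triples $(\alpha_i,\beta_i,\delta_i)$ are admissible by construction. The class $a_i/\delta_i$ is $\{b_i\mid b\in\psi_x\}$. For $b\in\psi_x$, the class $b_i/\alpha_i$ consists of the values that can follow $b_1,\ldots,b_{i-1}$ in a tuple of $\varphi_x$. The class $b_i/\beta_i$ is the corresponding set for $\psi_x$. So the right-hand side says that every proper prefix of a tuple of $\psi_x$ has the same one-step extensions in $\varphi_x$ as in $\psi_x$. Since $\psi_x\neq\emptyset$, induction on the length of prefixes shows that this is equivalent to $\varphi_x=\psi_x$.

It follows that $(\forall Y:\varphi)\psi\equiv\exists Y(\psi\wedge\bigwedge_iV_i(y_i))$. This proves the last assertion, since an arbitrary $\psi$ can be replaced by $\varphi\wedge\psi$.\qed
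\end{proof}

In particular, if $\C_0,\ldots,\C_{j-1}$ are Mal'tsev, then $\C_j$ is generated by $\C$ and unary relations, and so it is finitely generated.

\begin{lemma}\label{l:upper}
Let $\C$ have delay $\ell$. Then $\RQ_{k,c}(\C)$ is in {\rm P} for $k\leq\ell$, and in $\Sigma^p_{k-\ell}$ for $k>\ell$.
\end{lemma}

\begin{proof}
The second claim follows from the first: once values are substituted for the first $k-\ell$ blocks, the rest of the sentence can be evaluated in polynomial time.

Let $k\leq\ell$ and $j=\lfloor(k-1)/2\rfloor$. By the definition of the delay, $\C_0,\ldots,\C_{j-1}$ are Mal'tsev and $\C_j$ has a WNU polymorphism. If $k=2j+2$, then $\C_j$ also has an edge polymorphism.

Fix an instance. For $0\leq i\leq t\leq k$, let $T_{i,t}$ be the set of $t$-safe assignments to $X_1,\ldots,X_i$. Then $T_{t,t}$ is defined by $S_1\wedge\cdots\wedge S_t$, and $T_{i,t}\subseteq T_{i,t-1}$ for $i<t$.

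Let $i<t$. Call the owner of move $i+1$ the mover. A position $p$ after move $i$ is $t$-safe iff the mover is $t$-safe at some extension of $p$ to $X_{i+1}$ and his opponent is $t$-safe at all of them. Hence every member of $T_{i,t}$ has an extension in $T_{i+1,t}$. Moreover, the following hold for $p\in T_{i,t-1}$.
\begin{enumerate}
\item[(a)] If $t-i$ is odd, then $p\in T_{i,t}$ iff $p$ has an extension in $T_{i+1,t}$.
\item[(b)] If $t-i$ is even, then $p\in T_{i,t}$ iff every extension of $p$ in $T_{i+1,t-1}$ is in $T_{i+1,t}$.
\end{enumerate}
In (a), the opponent does not own move $t$, so he is $t$-safe at every extension. In (b), the mover does not own move $t$, so he is $t$-safe wherever he is $(t-1)$-safe, and only the opponent's safety is in question. At an extension outside $T_{i+1,t-1}$, it is the mover who is not $(t-1)$-safe. There the opponent can force him to fail, and so the opponent is $t$-safe. This proves (b).

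For $1\leq t-i\leq 2j+1$ and $x\in X_{i+1}$, we now compute sets $U_{x,t}\subseteq A$ in $\C_{\lfloor(t-i)/2\rfloor}$ with the following property:
\begin{quote}
for $q\in T_{i+1,t}$, the restriction of $q$ to $X_1,\ldots,X_i$ is in $T_{i,t}$ iff $q(x)\in U_{x,t}$ for all $x\in X_{i+1}$.
\end{quote}
Since members of $T_{i,t}$ have extensions in $T_{i+1,t}$, such sets yield
\begin{equation}\label{e:T}
T_{i,t}\equiv\exists X_{i+1}\cdots\exists X_t\Bigl(S_1\wedge\cdots\wedge S_t\wedge\bigwedge_{x\in X_{i+1}\cup\cdots\cup X_t}U_{x,t}(x)\Bigr).
\end{equation}
This is a pp-formula over $\C$ and the unary relations of $\C_{\lfloor(t-i)/2\rfloor}$.

We use induction on $t-i$. For $t-i=1$, take $U_{x,t}=A$. For larger odd $t-i$, take $U_{x,t}=U_{x,t-1}$. Both choices are correct by (a). For $t-i=2s$, the relations $\varphi=T_{i+1,t-1}$ and $\psi=T_{i+1,t}$ lie in $\C_{s-1}$, which is Mal'tsev. Apply Lemma~\ref{l:elim} with $Y=X_{i+1}$ to get a set $V_x\in\C_s$ for each $x\in X_{i+1}$. By (b), we can take $U_{x,t}=U_{x,t-1}\cap V_x$. Each link needed here is found by $d^2$ satisfiability tests over a fixed finite subset of $\C_{s-1}$. So the construction takes polynomial time.

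For $t\leq 2j+1$, we decide whether the initial position is $t$-safe by evaluating~(\ref{e:T}) with $i=0$, using Theorem~\ref{t:known}(3). If $k=2j+2$ and the initial position is $(k-1)$-safe, then by (b) it is $k$-safe iff $T_{1,k-1}\subseteq T_{1,k}$. We decide this using Theorem~\ref{t:known}(5). We now know the value of the game, and hence its winner.\qed
\end{proof}

\subsection{Lower bounds}

The lower bounds in~\cite{hem} replace constraints by pp-definitions, there called perfect implementations. We will replace constraints by games.

\begin{definition}
Let $n$ be odd. An {\em $n$-move test} for a relation $\varphi(X)$ is an $n$-move game over $\C$ with parameters $X$ whose value is $\infty$ when $\varphi(X)$ holds, and is finite and odd otherwise.
\end{definition}

A set of applications of $\C$ is a 1-move test for itself, and a test can be padded with two empty moves.

The natural way to test $(\forall Y:\varphi)\psi$ is to let the second player choose $Y$ and defend $\varphi$, while the first player defends $\psi$. To spend only two extra moves, we must run these games at the same time. But then a choice of $Y$ that violates $\varphi$ might make the first player fail before the violation comes to light. We prevent this by making the second player play an initial part of the test for $\psi$ himself, one move ahead.

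\begin{lemma}\label{l:tests}
Fix an odd $n$. Given $n$-move tests for $\varphi(X,Y)$ and $\psi(X,Y)$, we can construct the following in polynomial time, without introducing constants.
\begin{enumerate}
\item $n$-move tests for $\varphi\wedge\psi$ and for $\exists Y\varphi$. The size of the former is the sum of the given sizes.
\item An $(n+2)$-move test for $(\forall Y:\varphi)\psi$.
\item If $X$ is empty and $\varphi\wedge\psi$ is satisfiable, an $(n+1)$-move game that the first player wins iff $\exists Y(\varphi\wedge\neg\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, use parallel composition for $\wedge$, and add $Y$ to the first block for $\exists Y$. Lemma~\ref{l:value} shows that these are tests.

For part~2, let $G$ be the test for $\varphi$, and let $H$ be its parallel composition with the test for $\psi$. Fix the values of $X$. Let $g=g(Y)$ and $h=h(Y)$ be the values of $G$ and $H$. Each is odd or $\infty$, and $h\leq g$. Put $h^*=\max_Yh(Y)$.

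For each odd $t\leq n$, let $K_t$ be the parallel composition of
\begin{itemize}
\item $G$, shifted by $1$;
\item the first $t-2$ moves of $H$, shifted by $n+1-t$ (omitted if $t=1$);
\item the first $t$ moves of $H$, shifted by $n+2-t$.
\end{itemize}
This game has $n+2$ moves, and its first move is empty. Its value is
\[
\begin{cases}
\min(g+1,\ h+n+1-t)&\mbox{if }h<t,\\
\min(g+1,\ n+2)&\mbox{if }h=t,\\
g+1&\mbox{if }h>t.
\end{cases}
\]
The value is always at least $h+1$. It is $n+2$ if $g=\infty$ and $h=t$, and it is even or $\infty$ in all other cases.

Obtain $K_t^*$ from $K_t$ by adding $Y$ to the second block. By Lemma~\ref{l:value}(4), $K_t^*$ has value $n+2$ if some $Y$ has $g=\infty$ and $h=t$. Otherwise its value is at least $h^*+1$. Obtain $H^*$ from $H$ by adding $Y$ to the first block. Its value is $h^*$.

Our test is the parallel composition of $H^*$ and all the $K_t^*$. If $h^*$ is finite, then $\varphi\wedge\psi$ has no solution $Y$, so $(\forall Y:\varphi)\psi$ is false. The value is then the odd number $h^*$, as required. If $h^*=\infty$, the value is $n+2$ when some $Y$ has $g=\infty$ and $h<\infty$, that is, when some $Y$ satisfies $\varphi\wedge\neg\psi$. Otherwise the value is $\infty$. This proves part~2.

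In part~3 we have $h^*=\infty$. Omit $H^*$ and delete the empty first move. The value becomes $n+1$ if $\exists Y(\varphi\wedge\neg\psi)$, and $\infty$ otherwise. Move $n+1$ is the last move and belongs to the second player, so the claim follows from Lemma~\ref{l:value}(1).\qed
\end{proof}

By induction, every relation in $\C_j$ has a $(2j+1)$-move test.

In an $s$-move game, call the owner of move $s$ the {\em prover} and his opponent the {\em refuter}. Move $i$ is {\em legal} if it satisfies $S_i$. A game without parameters is {\em fair} if two conditions hold. First, the refuter has a legal move at each of his turns, provided that all earlier moves were legal. Second, if $s$ is even, he has a legal first move after which the prover has a winning strategy.

\begin{lemma}\label{l:transfer}
Fix $j\geq 0$, $s\geq 1$, and a finite set ${\cal D}\subseteq\C_j$. Deciding whether the first player wins a fair $s$-move game over ${\cal D}$ reduces to $\RQ_{s+2j,c}(\C)$.
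\end{lemma}

\begin{proof}
Put $W_s\equiv\exists X_sS_s$. For the earlier moves $i$ of the prover, put
\[
W_i\equiv\exists X_i\bigl(S_i\wedge(\forall X_{i+1}:S_{i+1})\,W_{i+2}\bigr).
\]
By fairness, after $i-1$ legal moves $W_i$ holds iff the prover can win. Each $S_i$ has a $(2j+1)$-move test. So Lemma~\ref{l:tests} gives, in polynomial time, a test for $W_i$ with $2j+1+s-i$ moves. If $s$ is odd, output the test for $W_1$. If $s$ is even, apply Lemma~\ref{l:tests}(3) to $\varphi=S_1$ and $\psi=W_2$. Their conjunction is satisfiable by fairness.\qed
\end{proof}

The next two lemmas supply the relations for our hard games.

\begin{lemma}\label{l:nonmal}
If a co-clone $\Delta$ is not Mal'tsev, then $\Delta'$ encodes the Boolean relations.
\end{lemma}

\begin{proof}
By Theorem~\ref{t:known}(2), some $\rho(u,v)\in\Delta$ has a section $Q$ that meets another section in a nonempty proper subset of $Q$. Here $u$ and $v$ are tuples. Let $Q_1$ be maximal among the nonempty proper subsets of $Q$ of the form $\rho_u\cap Q$. Put
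\[
P=\{u\mid\rho_u\supseteq Q_1\},\qquad P_1=\{u\mid\rho_u\supseteq Q\},\qquad\sigma=\rho\cap(P\times Q).
\]
All these relations are pp-definable from $\rho$ with constants, and $\emptyset\neq P_1\subsetneq P$. Call $u\in P$ true if $u\in P_1$, and call $v\in Q$ true if $v\in Q_1$. By the maximality of $Q_1$, $\sigma(u,v)$ says that $u$ or $v$ is true.

The formula $(\forall v:\sigma(u_1,v)\wedge\sigma(u_2,v)\wedge\sigma(u_3,v))\,Q_1(v)$ says that $u_1,u_2,u_3$ are in $P$ and are not all true. In the same way, $\nu(v_1,v_2)\equiv(\forall u:\sigma(u,v_1)\wedge\sigma(u,v_2))\,P_1(u)$ says that $v_1,v_2$ are in $Q$ and are not both true. So $\exists v_1\exists v_2(\sigma(u_1,v_1)\wedge\sigma(u_2,v_2)\wedge\nu(v_1,v_2))$ says that $u_1$ or $u_2$ is true. The clauses $\overline{x}\vee\overline{y}\vee\overline{z}$ and $x\vee y$ pp-define negation, then all 3-clauses, and hence all Boolean relations.\qed
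\end{proof}

The following is a form of the known description of non-modular idempotent varieties; see Opr\v{s}al~\cite{opr}, and compare the pentagons of~\cite{bcv2}. We include the short derivation.

\begin{lemma}\label{l:switch}
Let $\Delta$ be a finitely generated co-clone without an edge polymorphism. There are relations $P,F\in\Delta$, an equivalence relation $\eta\neq F^2$ on $F$, and a relation $E\subseteq P\times F\times F$ in $\Delta$ such that each section $E_p$ with $p\in P$ is $\eta$ or $F^2$, and both possibilities occur.
\end{lemma}

\begin{proof}
By Theorem~\ref{t:known}(6), the variety generated by the polymorphism algebra is not congruence modular. By Day's criterion~\cite{day}, this means that in its free algebra $F_4$ on $z_1,\ldots,z_4$,
\begin{equation}\label{e:day}
(z_1,z_4)\notin{\rm Cg}(z_2,z_3)\vee\bigl({\rm Cg}\{(z_1,z_4),(z_2,z_3)\}\wedge{\rm Cg}\{(z_1,z_2),(z_3,z_4)\}\bigr),
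\end{equation}
where Cg denotes the generated congruence.

Let $F\subseteq A^{A^2}$ be the set of binary polymorphisms. It is the free algebra on the two projections $x,y$. Map $F_4$ to $F\times F$ by sending the generators to $(x,x),(y,x),(y,y),(x,y)$. By idempotence, the image contains $\{x,y\}\times F$, and hence all of $F\times F$. The kernel is the meet in~(\ref{e:day}). So the congruence $\gamma$ of $F\times F$ generated by identifying $(y,x)$ with $(y,y)$ does not identify $(x,x)$ with $(x,y)$.

Let $E(p,w,w')$ mean that $(p,w)\mathrel{\gamma}(p,w')$. This relation is preserved by all polymorphisms, so it is in $\Delta$. By idempotence, each $E_p$ is a congruence of $F$. The congruence $E_y$ identifies the generators, so $E_y=F^2$, whereas $E_x\neq F^2$. Let $\eta$ be maximal among the sections other than $F^2$. Restrict the first argument of $E$ to $P=\{p\mid E_p\supseteq\eta\}$, which is pp-definable with constants.\qed
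\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
Lemma~\ref{l:upper} gives the upper bounds. Let $\ell$ be finite, let $j$ be least such that $\C_j$ is not Mal'tsev, and let $r=k-\ell\geq 1$. We turn a sentence~(\ref{e:qbf}) into a fair game with the same winner.

\begin{description}
\item[$\C_j$ has no WNU polymorphism.]
Here $\ell=2j$, and $\C_j$ encodes the Boolean relations through some relation $D$. If $r$ is even, first add a new variable $z$ to $B_1$, and add it as a disjunct to every clause. Setting $z=1$ loses for the first player, so the winner is unchanged.

Replace each Boolean variable by a tuple of variables. Let $S_i$ require that the tuples of block $i$ are in $D$, and let $S_r$ also contain the preimages of the clauses. This is a fair $r$-move game over a fixed finite subset of $\C_j$. Lemma~\ref{l:transfer} turns it into a game with $r+2j=k$ moves.

\item[$\C_j$ has an edge polymorphism.]
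Here $\ell=2(j+1)$, and $\C_{j+1}$ encodes the Boolean relations by Lemma~\ref{l:nonmal}. Use the previous construction with $j+1$ in place of $j$.

\item[$\C_j$ has a WNU polymorphism but no edge polymorphism.]
Here $\ell=2j+1$. Since $\C_j$ is finitely generated, Lemma~\ref{l:switch} applies. Call the members of $P$ {\em switches}. A switch $p$ is {\em on} if $E_p=\eta$, and {\em off} otherwise. Fix $e_0,e_1\in F$ that are not $\eta$-equivalent. The formula $\exists w(E(p,e_0,w)\wedge E(p',w,e_1))$ says that $p$ and $p'$ are switches that are not both on. We represent $\Phi$ by a series-parallel network of switches, as in~\cite[Section~3]{zhu2}.

The game has $r+1$ moves. The refuter owns $B_r$ and wants $\Phi$ to be true. If $r$ is odd, first add a new variable $z$ to $B_1$ and the unit clause $z$ to $\Phi$. This does not change the winner. The rules are as follows.
\begin{itemize}
\item In move $i\leq r$, the player chooses switches $p_b$ and $p_{\overline b}$, not both on, for each $b\in B_i$.
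\item In move $r$, the refuter also chooses switches $q_b$ and $q_{\overline b}$ for each variable $b$ of the prover. For each of these literals $\lambda$, the switches $q_\lambda$ and $p_{\overline\lambda}$ must not both be on. For the literals of the refuter's own variables, $q_\lambda$ denotes $p_\lambda$.
\item Let $\Phi$ have $m$ clauses. In move $r+1$, the prover chooses $w_0,\ldots,w_m$ such that $w_0=e_0$, $w_m=e_1$, and $E(q_\lambda,w_{c-1},w_c)$ for each $c$ and each literal $\lambda$ of the $c$th clause.
\end{itemize}
After legal play, the last move is impossible iff every clause has a literal $\lambda$ with $q_\lambda$ on. Indeed, in that case all the $w_c$ would be $\eta$-equivalent. Otherwise the sequence can jump from $e_0$ to $e_1$ at a clause whose switches are all off.

Read $b$ as true iff $p_b$ is on. Then, in legal play, $p_\lambda$ is on only if $\lambda$ is true. The winner of the Boolean game follows his strategy, and turns on exactly those of his switches that belong to true literals. These moves are legal. If he is the refuter, every clause gets a switch that is on. If he is the prover, the rules force $q_\lambda$ to be off for every false literal $\lambda$, so some clause has all its switches off. In both cases he wins.

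The game is fair. The refuter can always turn all his switches off, and if $r$ is odd, doing so in the first move loses because of the clause $z$. Lemma~\ref{l:transfer} gives a game with $r+1+2j=k$ moves.\qed
\end{description}
\end{proof}

\subsection{Boolean constraints, with and without constants}

A set of Boolean constraints is {\em IHSB$-$} if its members are conjunctions of clauses of the forms $x$, $\overline{x}\vee y$, and $\overline{x_1}\vee\cdots\vee\overline{x_m}$. The dual notion is {\em IHSB$+$}. Recall that our instances may contain equations.

\begin{theorem}\label{t:bool}
Let $\C$ be a finite set of Boolean constraints. Its delay $\ell$ is given by the first line that applies:
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\C$ is affine & $\ell=\infty$,\\
$\C$ is bijunctive, IHSB$-$, or IHSB$+$ & $\ell=2$,\\
$\C$ is Horn or anti-Horn & $\ell=1$,\\
none of the above & $\ell=0$.
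\end{tabular}
\end{center}
Let $k\geq 2$. If $k\leq\ell$, then $\RQ_k(\C)$ is in {\rm P}; otherwise, it is $\Sigma^p_{k-\ell}$-complete.
\end{theorem}

\begin{proof}
We use the following facts about Post's lattice; see~\cite{bcrv}. The co-clone $\langle\C\rangle$ is Mal'tsev exactly in the first line. In the second line it has a near-unanimity polymorphism. In the third line, up to duality, the polymorphisms of $\C$ are the conjunctions of variables and possibly constants. These include a WNU operation but no edge operation. In the fourth line there is no WNU polymorphism. Finally, in the second and third lines, $\C$ pp-defines one of $x\rightarrow y$, $x\vee y$, and $\overline{x}\vee\overline{y}$ without constants.

All subsets of $\{0,1\}$ are in $\C_0$. So in the affine case Lemma~\ref{l:elim} gives $\C_1=\C_0$. This establishes the table. It remains to prove the lower bounds without constants. For $\ell=0$, they follow from Hemaspaandra's theorem~\cite{hem}.

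\begin{description}
\item[$\ell\in\{1,2\}$ and $k\geq 3$.]
With implication, $x=0$ is $(\forall y:y=y)(x\rightarrow y)$, and $x=1$ is $(\forall y:y=y)(y\rightarrow x)$. With disjunction, $x=1$ is $x\vee x$, and $x=0$ is $(\forall y:x\vee y)(y\vee y)$. The third relation is dual to disjunction. So $\kappa(f,t)\equiv(f=0\wedge t=1)$ has a 3-move test without constants.

Carry out the constructions in the proof of Lemma~\ref{l:transfer} with parameters $f,t$ in place of $0,1$. For odd $k$, we get a $k$-move test for a relation $W_1(f,t)$, and we output the test for $\exists f\exists t(\kappa\wedge W_1)$. For even $k$, we get $(k-1)$-move tests for $\varphi$ and $\psi$, where $k-1\geq 3$. We add $f,t$ to $Y$ and apply Lemma~\ref{l:tests}(3) to $\kappa\wedge\varphi$ and $\psi$.

\item[$\ell=1$ and $k=2$.]
This case is known from~\cite{bcv1}, and it also has a short direct proof. Up to duality, $\C$ pp-defines the clause $x\wedge y\rightarrow z$ without constants. By Theorem~\ref{t:main}, the problem for this clause with constants is NP-hard. Replace $0,1$ by new variables $f,t\in X_1$, and add $f\rightarrow x$ and $x\rightarrow t$ to $S_1$ for every $x\in X_1$. If the first player legally chooses $f=t$, then all of $X_1$ has one value, and the second player wins by giving that value to all of $X_2$. So the first player must choose $f=0$ and $t=1$. Now replace each clause in $S_i$ by its pp-definition over $\C$, and put the auxiliary variables in $X_i$.\qed
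\end{description}
\end{proof}

\section{The Length of the Delay}\label{s:length}

\subsection{A linear upper bound}

As long as the co-clones $\C_j$ are Mal'tsev, each step adds only unary generators. Counting subsets of $A$ gives an exponential bound on a finite delay. We get a linear bound by showing that the new generators live on smaller and smaller quotients.

\begin{theorem}\label{t:short}
The delay of a finite set of constraints on $d$ elements is either $\infty$ or at most $\max(2,2d-4)$. It can be computed from the set of constraints.
\end{theorem}

Call a subset of $A$ {\em $w$-small over $\Delta$} if it is in $\Delta$, or is a union of classes of a partial equivalence in $\Delta$ that has at most $w$ classes. A relation {\em respects} a partial equivalence $\theta$ in a variable $y$ if, in each of its tuples, the value of $y$ is in $\dom\theta$ and can be replaced by any $\theta$-equivalent value.

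\begin{lemma}\label{l:small}
In Lemma~\ref{l:elim}, suppose that $\varphi$ and $\psi$ respect, in $y_i$, a partial equivalence $\theta\in\Delta$ with at most $w$ classes. Then $V_i$ is $(w-1)$-small over $\Delta$.
\end{lemma}

\begin{proof}
The classes of $\alpha_i$, $\beta_i$, and $\delta_i$ are unions of $\theta$-classes. So each of these relations equals $\theta$ or has fewer classes than $\theta$. Since $V_i$ is a union of $\delta_i$-classes, we may assume that $\delta_i=\theta$. Then $\beta_i=\theta$, and $V_i$ is the union of those $\alpha_i$-classes that are also $\theta$-classes. This settles the claim unless $\alpha_i=\theta$, in which case $V_i=\dom\theta\in\Delta$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:short}]
We claim that if $j\geq 1$ and $\C_0,\ldots,\C_{j-1}$ are Mal'tsev, then $\C_j$ is generated by $\C_{j-1}$ and some sets that are $(d-j)$-small over $\C_{j-1}$. For $j=1$, apply Lemmas~\ref{l:elim} and~\ref{l:small} with equality as $\theta$.

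Suppose that the claim holds for $j$ and that $\C_j$ is also Mal'tsev. Let $\varphi(X,Y)$ and $\psi(X,Y)$ be in $\C_j$, and take pp-definitions of them from the generators in the claim. Each generator $L\notin\C_{j-1}$ is a union of classes of some $\theta\in\C_{j-1}$ with at most $d-j$ classes. Replace each application $L(x)$ by $\theta(x,z)\wedge L(z)$, with a new variable $z$. We obtain
\[
\varphi\equiv\exists Z\,(\varphi_0(X,Y,Z)\wedge U(Z)),\qquad
\psi\equiv\exists W\,(\psi_0(X,Y,W)\wedge U'(W)),
\]
where $\varphi_0,\psi_0\in\C_{j-1}$, and $U$ and $U'$ collect the new unary applications. In each variable of $Z$ and $W$, the relations that contain it respect its $\theta$.

Put $\chi=\varphi_0\wedge\psi_0$. We show that $(\forall Y:\varphi)\psi$ is the conjunction of
\begin{gather}
(\forall Z:U(Z)\wedge\exists Y\varphi_0)\ \bigl[(\forall Y:\varphi_0)\,\exists W\psi_0\bigr],\label{e:one}\\
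(\forall Z,W:U(Z)\wedge\exists Y\chi)\ \bigl[\exists Y(\chi\wedge\psi)\bigr].\label{e:two}
\end{gather}
Fix a value $x$ of $X$. If $\emptyset\neq\varphi_x\subseteq\psi_x$, both formulas follow directly from the definitions. Conversely, suppose that both hold. By~(\ref{e:one}), $\varphi_x\neq\emptyset$. Let $y\in\varphi_x$, with witness $z$. By~(\ref{e:one}), there is a $w$ with $\chi(x,y,z,w)$. By~(\ref{e:two}), there are $y'$ and $w'$ with $\chi(x,y',z,w)$, $\chi(x,y',z,w')$, and $U'(w')$. A Mal'tsev polymorphism applied to these three tuples of $\chi$ gives $\chi(x,y,z,w')$. Hence $y\in\psi_x$.

In~(\ref{e:one}) and~(\ref{e:two}), the outer restrictions and the bracketed relations are in $\C_j$. In each variable bound by the outer quantifier, they respect its $\theta$. By Lemmas~\ref{l:elim} and~\ref{l:small}, both formulas are pp-definable from $\C_j$ and members of $\C_{j+1}$ that are $(d-j-1)$-small over $\C_j$. This proves the claim.

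A 2-small set over $\Delta$ is in $\Delta$, because the empty set, a single class, and the domain of a partial equivalence are all pp-definable with constants. Now let $j$ be least such that $\C_j$ is not Mal'tsev. If $j\geq 1$, then $\C_j\neq\C_{j-1}$, and so $d-j\geq 3$. Thus the delay is at most $2j+2\leq\max(2,2d-4)$.

To compute the delay, note that the binary relations of a finitely generated co-clone can be found from its polymorphisms of arity $d^2$. So Lemma~\ref{l:elim} lets us compute generators for $\C_0,\C_1,\ldots$ until the sequence becomes stationary or reaches a co-clone that is not Mal'tsev. For that co-clone, the existence of a WNU polymorphism is decidable by~\cite{sig}. The existence of an edge polymorphism is decidable by Theorem~\ref{t:known}(6) and~(\ref{e:day}).\qed
\end{proof}

\subsection{Every delay occurs}

\begin{theorem}\label{t:examples}
For every integer $\ell\geq 0$, there is a finite set of constraints of delay exactly $\ell$ on at most $14\ell+16$ elements. For $\ell\geq 3$, unary and binary constraints suffice.
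\end{theorem}

Theorem~\ref{t:bool} covers $\ell\leq 2$. For $\ell\geq 3$, we hide a Boolean clause so that it takes a prescribed number of steps to uncover it.

Let $N=\lceil\ell/2\rceil\geq 2$. If $\ell$ is odd, let $R$ be the clause $x\wedge y\rightarrow z$. If $\ell$ is even, let $R$ be the clause $x\rightarrow y$. Let $n$ be the arity of $R$, let $M=\{0,1\}^n$, and let $m^*$ be the only tuple in $M\setminus R$. The domain is
\[
A=\{(m,h,u,v)\mid m\in R,\ 0\leq h<N,\ u,v\in\{0,1\}\}\ \cup\ \{(m^*,N,0,0),(m^*,N,0,1)\}.
\]
It has $4N|R|+2\leq 14\ell+16$ elements. For $a=(m,h,u,v)$, write $\pi(a)=m$, and call $h$ the {\em height} of $a$. The sets $\pi^{-1}(m)$ are the {\em fibers}.

For $-1\leq s\leq N$, define an equivalence relation $\theta_s$ as follows. Two distinct elements are related iff they are in the same fiber and
\begin{itemize}
\item both have height less than $s$, or
\item both have height $s$ and they have the same $u$.
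\end{itemize}
Then $\theta_{-1}\subseteq\theta_0\subseteq\cdots\subseteq\theta_N$. The first of these is equality, and the classes of the last are the fibers. Let $H_s$ be the set of elements whose height is not $s$. Our set $\C$ consists of $H_1$, all the $\theta_s$, and the binary relations $\pi(x)_i=\pi(y)_{i'}$ for $1\leq i,i'\leq n$.

\begin{lemma}\label{l:reveal}
$\C_{N-1}$ is not Mal'tsev. If $\ell$ is odd, it has no edge polymorphism.
\end{lemma}

\begin{proof}
For $1\leq s<N$, we have
\[
H_{s+1}(x)\equiv\bigl(\forall y,y':\theta_{s+1}(x,y)\wedge\theta_{s+1}(x,y')\wedge H_s(y)\wedge H_s(y')\bigr)\,\theta_s(y,y').
\]
Indeed, consider $(x/\theta_{s+1})\cap H_s$. If $x$ has height at most $s$, this set consists of the elements of height less than $s$ in the fiber of $x$, which form one $\theta_s$-class. If $x$ has height $s+1$, it consists of two elements that are not $\theta_s$-related. For greater heights it is $\{x\}$. Hence $H_N=\pi^{-1}(R)$ is in $\C_{N-1}$.

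A polymorphism of $\C_{N-1}$ preserves the relations $\pi(x)_i=\pi(y)_{i'}$. It therefore induces one and the same idempotent Boolean operation on every coordinate of $M$. This operation preserves $R$, and it inherits the Mal'tsev or edge identities. But neither clause has a Mal'tsev polymorphism, and $x\wedge y\rightarrow z$ has no edge polymorphism.\qed
\end{proof}

We must show that there is no shortcut, and that the last step reveals nothing worse than $R$.

Call a Boolean relation {\em basic} if it is a conjunction of equations between variables and constants. A {\em top atom} is a basic relation applied to coordinates of $\pi(x_1),\ldots,\pi(x_m)$. The {\em $\theta_s$-saturation} of a set is the union of the $\theta_s$-classes that meet it. A family of subsets of $A$ is {\em stable} if it contains $A$ and is closed under intersection and under all these saturations.

\begin{lemma}\label{l:lift}
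Let $g$ be the Boolean operation $x\oplus y\oplus z$, majority, or $x\wedge y$. Let $\U$ be a stable family such that $g$ preserves $\pi(U)$ for each $U\in\U$. Then the top atoms, the $\theta_s$, and the members of $\U$ have a common polymorphism that is Mal'tsev, a majority operation, or a binary WNU operation, respectively.
\end{lemma}

\begin{proof}
For $s=N,N-1,\ldots,-1$, we define an operation $f_s$ of the required kind on the $\theta_s$-classes, so that $f_s$ preserves the $\theta_s$-saturated members of $\U$. Let $f_N$ be $g$, acting coordinatewise on $M$.

Given a tuple of $\theta_s$-classes, let $U$ be the least $\theta_s$-saturated member of $\U$ that contains them. Let $Q$ be the result of applying $f_{s+1}$ to the $\theta_{s+1}$-classes that contain them. Since $f_{s+1}$ preserves the $\theta_{s+1}$-saturation of $U$, the class $Q$ meets $U$. Let $f_s$ return a $\theta_s$-class inside $Q\cap U$. If the required identities prescribe one of the arguments as the result, that argument lies in $Q\cap U$, and we choose it. In the binary case, $Q$ and $U$ do not depend on the order of the arguments, and we choose symmetrically.

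The operation $f_{-1}$ induces every $f_s$, so it is the desired polymorphism.\qed
\end{proof}

For $I\subseteq\{0,\ldots,N\}$, let $G_I$ be the set of elements with height in $I$. Call $I$ {\em $j$-closed} if it is empty or contains every $s\leq N$ with $s>j$ and $s>\min I$. Let $\U_j$ consist of
\begin{itemize}
\item all subsets of single fibers, and
\item all sets $\pi^{-1}(T)\cap G_I$ with $T\subseteq M$ basic and $I$ $j$-closed.
\end{itemize}
Intersections of $j$-closed sets are $j$-closed. Saturating $G_I$ by $\theta_s$ adds $\{0,\ldots,s-1\}$ to $I$ if $I$ meets that set, and changes nothing otherwise. This also preserves $j$-closedness. So $\U_j$ is stable. For $j<N$, every nonempty $j$-closed set contains $N$. Hence $\pi(G_I)$ is $\emptyset$, $\{m^*\}$, or $M$, and $\pi(U)$ is basic for every $U\in\U_j$.

For $1\leq j<N$, let $\Lambda_j$ be the set of relations defined by conjunctions of top atoms, applications of the $\theta_s$, and applications of members of $\U_j$. Note that $\C\subseteq\Lambda_1\subseteq\cdots\subseteq\Lambda_{N-1}$. For $J\subseteq\{1,\ldots,n\}$, let $\varepsilon_J(x,y)$ say that $\pi(x)$ and $\pi(y)$ agree on $J$.

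\begin{lemma}\label{l:normal}
Let $1\leq j<N$. Then $\Lambda_j$ is a Mal'tsev co-clone. Each partial equivalence $\rho\in\Lambda_j$ has the form $D^2\cap\theta_s$ or $D^2\cap\varepsilon_J$ with $D\in\U_j$, and the sets $\pi(a/\rho)$ for $a\in D$ all have the same size.
\end{lemma}

\begin{proof}
$\Lambda_j$ contains equality and the singletons. We show how to eliminate $\exists y$ from a conjunction. Combine the unary constraints on $y$ into one constraint $U(y)$. If no $\theta$-application joins $y$ to another variable, add the basic condition $\pi(y)\in\pi(U)$ to the top atoms, and project out the coordinates of $\pi(y)$. Otherwise, take such an application $\theta_s(x,y)$ with $s$ least. Replace $U(y)$ by the condition that $x$ is in the $\theta_s$-saturation of $U$, and replace $y$ by $x$ elsewhere. So $\Lambda_j$ is a co-clone. It is Mal'tsev by Lemma~\ref{l:lift}.

The unary relations of $\Lambda_j$ are the members of $\U_j$, so $D=\dom\rho\in\U_j$. Consider a conjunction that defines $\rho(x,y)$. Conditions on only one variable hold throughout $D$. If some $\theta_s$ joins $x$ to $y$, then $\pi(x)=\pi(y)$, and the top atoms hold on $D$ by reflexivity. So $\rho=D^2\cap\theta_s$ for the least such $s$. Otherwise, only equations $\pi(x)_i=\pi(y)_{i'}$ remain. By reflexivity $\pi(x)_i=\pi(x)_{i'}$ on $D$, so we may take $i=i'$. Thus $\rho=D^2\cap\varepsilon_J$.

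In the first case, the sets $\pi(a/\rho)$ are singletons. In the second, they are the nonempty fibers of a linear map on the affine space $\pi(D)$ over GF(2), so they have equal size.\qed
\end{proof}

Let $R_J$ be the set of tuples in $M$ that differ from $m^*$ somewhere in $J$. It is defined by a subclause of $R$.

\begin{lemma}\label{l:step}
Let $1\leq j<N$, and let $(\alpha,\beta,\delta)$ be an admissible triple from $\Lambda_j$. Then $V=V(\alpha,\beta,\delta)$ is in $\U_{j+1}$, or else $j+1=N$ and $V=D\cap\pi^{-1}(R_J)$ for some $D\in\U_j$ and some $J$.
\end{lemma}

\begin{proof}
Let $C=\dom\alpha$ and $D=\dom\beta=\dom\delta$. If $D$ lies in one fiber, so does $V$. So assume that it does not. Then $D=\pi^{-1}(T)\cap G_I$ and $C=\pi^{-1}(T')\cap G_{I'}$, where $I\subseteq I'$ are $j$-closed and $\pi(D)=T\subseteq T'$.

We first reduce to the case $\alpha,\beta\subseteq\theta_N$. By Lemma~\ref{l:normal}, the inclusion $\pi(a/\beta)\subseteq\pi(a/\alpha)$ is strict for all $a\in D$ or for none. In the former case $V=\emptyset$. In the latter case, $V=V(\alpha\cap\theta_N,\beta\cap\theta_N,\delta)$. For the nontrivial inclusion, let $a$ be in the right-hand side, let $b\in a/\delta$, and let $c\in b/\alpha$. Choose $b'\in b/\beta$ in the fiber of $c$. Then $b'\in a/\delta$, so $c\in b'/(\alpha\cap\theta_N)\subseteq b'/\beta=b/\beta$.

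\begin{description}
\item[$\delta\subseteq\theta_N$.]
Write $\alpha=C^2\cap\theta_p$, $\beta=D^2\cap\theta_q$, and $\delta=D^2\cap\theta_e$. By admissibility we may take $q\leq\min(p,e)$. All classes lie within fibers. So $V$ is the intersection of $\pi^{-1}(T)$ with the set that we would get for $T=T'=M$, and we may assume that $T=T'=M$. By symmetry, whether an element lies in $V$, and whether its $\alpha$- and $\beta$-classes agree, then depend only on its height. So $V=G_K$ for some $K\subseteq I$. We show that $K$ is $(j+1)$-closed.

Let $t=\min K$, and suppose that some $s\leq N$ with $s>t$ and $s>j+1$ is not in $K$. Since $I$ is $j$-closed and contains $t$, it contains both $s$ and $s-1$. Take $x$ of height $t$ and $y$ of height $s$, in the same fiber if $s<N$. Then $x\in V$ and $y\in D\setminus V$. So $y\notin x/\delta$, which gives $e\leq s$, and hence $q\leq s$. All elements of $y/\delta$ have height $s$, so $y/\alpha\neq y/\beta$. There are three possibilities.
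\begin{itemize}
\item If $p<s$, then $y/\alpha=\{y\}=y/\beta$, a contradiction.
\item If $p>s$, then $y\in x/\alpha$ but $y\notin x/\beta$, contradicting $x\in V$.
\item If $p=s$, then $q<s$, because $y/\alpha\neq y/\beta$. The class $x/\alpha$ contains all four elements of height $s-1$ in the fiber of $x$. They are not all $\theta_{s-1}$-related. So $x/\alpha\neq x/\beta$, again contradicting $x\in V$.
\end{itemize}
Hence $V\in\U_{j+1}$.

\item[$\delta=D^2\cap\varepsilon_J$.]
By the previous case, $V_0=V(\alpha,\beta,\delta\cap\theta_N)$ equals $\pi^{-1}(T)\cap G_K$ for a $(j+1)$-closed $K$. Since $V_0$ is a union of $(\delta\cap\theta_N)$-classes, $V_0=D\cap\pi^{-1}(S)$, where $S=\pi(G_K)$ is one of $\emptyset$, $\{m^*\}$, $M$, and $R$. The set $V$ is the union of the $\delta$-classes contained in $V_0$. If $S\subseteq\{m^*\}$, then $V$ lies in one fiber. If $S=M$, then $V=D$. If $S=R$, then $K$ is nonempty and omits $N$, which forces $j+1=N$. In that case $V=D$ if $m^*\notin T$, and $V=D\cap\pi^{-1}(R_J)$ if $m^*\in T$.\qed
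\end{description}
\end{proof}

\begin{proof}[of Theorem~\ref{t:examples}]
By Lemmas~\ref{l:elim}, \ref{l:normal}, and~\ref{l:step}, $\Lambda_j'\subseteq\Lambda_{j+1}$ whenever $j+1<N$. Thus $\C_i\subseteq\Lambda_{i+1}$ for $0\leq i\leq N-2$, and all these $\C_i$ are Mal'tsev. By Lemma~\ref{l:reveal}, $\C_{N-1}$ is the first that is not.

Let $g$ be $x\wedge y$ if $\ell$ is odd, and majority if $\ell$ is even. Then $g$ preserves $R$, its subclauses, and all basic relations. Let $\U$ consist of the subsets of single fibers and all sets $\pi^{-1}(T)\cap G_I$, where $g$ preserves $T$ and $I$ is arbitrary. This family is stable, and $g$ preserves the image under $\pi$ of each of its members. It contains $\U_{N-1}$ and every set $V$ that Lemma~\ref{l:step} produces for $j=N-1$. By Lemma~\ref{l:elim}, the operation given by Lemma~\ref{l:lift} is therefore a polymorphism of $\Lambda_{N-1}'\supseteq\C_{N-1}$.

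If $\ell$ is odd, $\C_{N-1}$ thus has a WNU polymorphism, and it has no edge polymorphism by Lemma~\ref{l:reveal}. The delay is $2(N-1)+1=\ell$. If $\ell$ is even, $\C_{N-1}$ has a majority polymorphism, and hence an edge polymorphism. The delay is $2(N-1)+2=\ell$.\qed
\end{proof}

\end{document}
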